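# When Can the Threshold Be Swapped? Sharp Limits for Instance-wise Partial AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial AUC (PAUC) evaluates a classifier on a window of the ROC curve. Its squared-loss risk is the value of an instance-wise min-max-min problem whose innermost variables are thresholds that select hard instances. Existing instance-wise methods swap these thresholds past the maximization. We ask what this swap costs and whether an algorithm needs it.

The cost has a phase transition. For one-way PAUC with FPR $\le\beta$, softplus parameter $\kappa$ and regularization $\omega$, the swap is exact for all data when
$$1+\omega\ \ge\ \frac{1-2\beta}{\beta\log\frac{1-\beta}{\beta}}\;\kappa .$$
This constant is optimal, and we also find its two-way analogue. No choice of $(\kappa,\omega)$ makes the swapped problem asymptotically unbiased.

Nevertheless, plain stochastic gradient descent ascent, without smoothing or regularization, converges to stationary points of the exact risk. It suffices that the thresholds use $\eta$ and $\eta'$ times the ascent step size, with $1/\eta+1/\eta'\le 1/4$. This condition is sharp: whenever it fails, there is an affine model on which every run ends with PAUC 0, although the risk minimizer has PAUC 1. The critical common ratio is therefore 4 for one-way PAUC and 8 for two-way PAUC.

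## 1 Introduction

The area under the ROC curve (AUC) is a standard criterion for imbalanced classification. Often only part of the curve matters. One-way partial AUC (OPAUC) restricts the false positive rate, and two-way partial AUC (TPAUC) also restricts the true positive rate. Both are difficult to optimize stochastically, because the loss involves pairs and the relevant instances are selected by rank.

Pairwise methods with guarantees for the exact TPAUC risk keep a threshold for every positive instance [5, 6, 7]. Shao et al. [1] showed that five scalars suffice for the squared loss. Their formulation is exact, but it has the order min-max-min. To use a minimax solver, they smooth the selection, add a concave regularizer, and swap the two inner operations. The journal version [2] also proposes a formulation with instance weights, which makes the same swap without smoothing and is stated to be unbiased.

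The two modifications pull in opposite directions. The smoothing bias is shown to vanish when $\kappa\to\infty$ and $\omega=0$, while the swap is justified only when $\omega$ grows with $\kappa$. This leads to our question.

> ***What does it cost to move the thresholds past the maximization, and does descent ascent have to pay that cost?***

Table 1 compares our answer with earlier work.

**Table 1.** Three uses of the same instance-wise objective.

| | Shao et al. [1] | Weighted form of [2] | This paper |
|---|---|---|---|
| Parameters | $\kappa\le2+2\omega$ | $\kappa=\infty,\ \omega=0$ | $\kappa=\infty,\ \omega=0$ |
| Function being minimized | swapped risk | swapped risk | exact risk |
| Bias | does not vanish (Prop. 1) | nonzero (Prop. 1) | none |
| Auxiliary variables | $O(1)$ | one per instance | 5 |

Our contributions are as follows.

- We determine the optimal regularization constant for the swap, and give a tight bound on the OPAUC gap below it (Theorems 1 and 2). The swapped risk is biased in every parameter regime, which corrects the exactness claim of [2].
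- We prove that a step-size rule removes this bias (Theorem 3), and give a finite-time version (Theorem 4). The threshold ratios do not depend on the window, the data, or any condition number.
- We prove that the rule cannot be relaxed (Theorem 5).

## 2 Preliminaries

**Notations.** We write $\mathbb E_+$ and $\mathbb E_-$ for expectations over an independent positive $x$ and negative $x'$. The distributions may be population or empirical. Scorers $f$ take values in $[0,1]$. A window is a pair $\alpha\in(0,1]$, $\beta\in(0,1)$, and $\alpha=1$ gives OPAUC. We write $\sigma$ for the logistic function, $H$ for binary entropy in nats, and $\Pi$ for projection.

**PAUC risk.** Let $\mathcal W$ be the set of weight functions with $0\le w\le1/\alpha$, $0\le w'\le1/\beta$ and $\mathbb E_+w=\mathbb E_-w'=1$. The normalized risk is
$$\mathcal R(f)=\max_{(w,w')\in\mathcal W}\mathcal R_{w,w'}(f),\qquad \mathcal R_{w,w'}(f)=\mathbb E\big[w(x)w'(x')(1-f(x)+f(x'))^2\big].\tag{1}$$
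The maximum is attained by the cutoff weights $w^\star,w'^\star$. They select the lowest $\alpha$ fraction of positive scores and the highest $\beta$ fraction of negative scores, splitting ties evenly. Put
$$a^\star=\mathbb E_+[w^\star f],\qquad b^\star=\mathbb E_-[w'^\star f],\qquad\gamma^\star=b^\star-a^\star.$$

**Instance-wise objective.** Following [1], let
$$\ell_+=(f-a)^2-2(1+\gamma)f,\qquad \ell_-=(f-b)^2+2(1+\gamma)f,$$
$$G^{\kappa,\omega}=s+\frac{\mathbb E_+r_\kappa(\ell_+-s)}{\alpha}+s'+\frac{\mathbb E_-r_\kappa(\ell_--s')}{\beta}-(1+\omega)\gamma^2 .\tag{2}$$
Here $r_\kappa(y)=\kappa^{-1}\log(1+e^{\kappa y})$, $r_\infty(y)=[y]_+$ and $\omega\ge0$. The variables satisfy $a,b\in[0,1]$ and $\gamma\in\Omega_\gamma=[\max\{-a,b-1\},1]$. We let $s,s'$ range over $\mathbb R$; the boxes used in [1] make no difference when $\kappa=\infty$. We abbreviate $G=G^{\infty,0}$.

For OPAUC, the first two terms of (2) become $\mathbb E_+\ell_+$, we have $w\equiv1$ and $\Omega_\gamma=[b-1,1]$, and all terms involving $s$ or its step size are omitted.

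For $(w,w')\in\mathcal W$ with $a_w=\mathbb E_+[wf]$ and $b_w=\mathbb E_-[w'f]$, expanding squares gives the identity underlying [1, 3]:
$$\mathbb E_+[w\ell_+]+\mathbb E_-[w'\ell_-]-\gamma^2=\mathcal R_{w,w'}-1+(a-a_w)^2+(b-b_w)^2-(\gamma-b_w+a_w)^2.\tag{3}$$
On $\Omega_\gamma$, each thresholded loss is strictly monotone in the score: $\ell_+$ decreases and $\ell_-$ increases. The Rockafellar–Uryasev formula [4] says that minimizing over a threshold gives the average of the largest losses. Hence
$$\min_{s,s'}G=\mathcal R-1+(a-a^\star)^2+(b-b^\star)^2-(\gamma-\gamma^\star)^2.\tag{4}$$

## 3 Problem Formulation

Define the risks with the thresholds inside and outside the maximization:
$$\mathcal R_{\rm in}^{\kappa,\omega}(f)=1+\min_{a,b}\max_{\gamma}\min_{s,s'}G^{\kappa,\omega},\qquad \mathcal R_{\rm out}^{\kappa,\omega}(f)=1+\min_{a,b,s,s'}\max_{\gamma}G^{\kappa,\omega}.$$
Shao et al. prove that $\mathcal R_{\rm in}^{\infty,0}=\mathcal R$, and they optimize $\mathcal R_{\rm out}^{\kappa,\omega}$. We study
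$$\operatorname{gap}(f)=\mathcal R_{\rm out}^{\kappa,\omega}(f)-\mathcal R_{\rm in}^{\kappa,\omega}(f)\ge0.$$
The proofs for this section are in Appendix B.

### 3.1 Swapping for the OPAUC

Put $K_\beta=(1-2\beta)\big/\big(\beta\log\frac{1-\beta}{\beta}\big)$, with $K_{1/2}=1$.

**Theorem 1.** *Let $\alpha=1$ and $\kappa<\infty$. Set $J=\kappa/(\beta(1+\omega))$ and $\phi(u)=H(u)-Ju(1-u)$, and let $\hat\phi$ be the concave envelope of $\phi$ on $[0,1]$.*

*(a) For all data and all $f$,*
$$\operatorname{gap}(f)\le\Gamma:=\frac{\hat\phi(\beta)-\phi(\beta)}{\kappa\beta}.$$
*If $\beta(1+\omega)\ge1$, equality holds for some data and some $f$.*

*(b) $\Gamma=0$ if and only if $1+\omega\ge K_\beta\kappa$.*

*(c) Suppose $\beta\le\frac12$ and $\kappa\ge\log\frac{1-\beta}\beta$. The gap vanishes for all data and all $f$ if and only if $1+\omega\ge K_\beta\kappa$.*

**Remark 1.** The largest possible value of $\partial_\gamma^2G^{\kappa,\omega}$ is $\kappa/\beta-2(1+\omega)$. Concavity for all data therefore requires $1+\omega\ge\kappa/(2\beta)$. For small $\beta$, the swap needs less regularization than this by a factor of about $\frac12\log(1/\beta)$. On the other hand, the condition $\kappa\le2+2\omega$ given in [1] is insufficient: their window $\beta=0.3$ has $K_\beta\approx1.57$.

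### 3.2 Swapping for the TPAUC

Let $\Lambda_p(y)=\log(1-p+pe^y)-py$, and define
$$\Psi(y)=\frac{\Lambda_\alpha(-y)}{\alpha}+\frac{\Lambda_\beta(y)}{\beta},\qquad K_{\alpha,\beta}=\sup_{y\ne0}\frac{4\Psi(y)}{y^2}.$$

**Theorem 2.** *Fix any window, and let $\kappa<\infty$.*

*(a) If $1+\omega\ge K_{\alpha,\beta}\,\kappa$, the gap vanishes for all data and all $f$.*

*(b) For every $K'<K_{\alpha,\beta}$, some constant scorer has positive gap whenever $\kappa$ is sufficiently large and $1+\omega\le K'\kappa$.*

**Remark 2.** The Kearns–Saul inequality [9, 10] states that $\sup_{y\ne0}4\Lambda_p(y)/y^2=pK_p$. Thus $K_{1,\beta}=K_\beta$. For $\alpha<1$, the constant $K_{\alpha,\beta}$ lies between $\max\{K_\alpha,K_\beta\}$ and $K_\alpha+K_\beta$. The two-way window used in [1] has $K_{1/2,1/2}=2$.

Regularization can close the gap, but it introduces its own bias. The two effects cannot be removed together.

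**Proposition 1.** *Fix any window, and take data with one positive and one negative point.*

*(a) There is no sequence $(\kappa_j,\omega_j)$ in $(0,\infty]\times[0,\infty)$ with $\mathcal R_{\rm out}^{\kappa_j,\omega_j}(f)\to\mathcal R(f)$ for every $f$.*

*(b) There are scorers $f_1,f_0$ with normalized PAUC 1 and 0 such that $\mathcal R(f_1)<\mathcal R(f_0)$ but $\mathcal R_{\rm out}^{\infty,0}(f_1)>\mathcal R_{\rm out}^{\infty,0}(f_0)$.*

**Remark 3.** The weighted formulation [2, Eqs. (20) and (24)] writes $[y]_+=\max_{c\in[0,1]}cy$. Maximizing over $c$ shows that its value is $\mathcal R_{\rm out}^{\infty,0}-1$, so part (b) applies to it. Its objective is concave in $c$ and in $\gamma$ separately, whereas the minimax theorem needs joint concavity.

## 4 Training Algorithm

We now keep the function $G$ and enforce the order of optimization through the step sizes. The proofs are in Appendix C.

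> **Algorithm 1: Descent ascent with fast thresholds**
>
> **Input:** ratios $\nu,\eta,\eta'>0$, steps $0<\lambda_k\le\frac12\min\{\alpha,\beta\}$, and a feasible $z_0=(\theta,a,b,\gamma,s,s')$.
>
> For $k=0,1,\dots$, draw $x,x'$ and set
> $$u=f_\theta(x),\quad v=f_\theta(x'),\quad w=\mathbb I[\ell_+(x)>s]/\alpha,\quad w'=\mathbb I[\ell_-(x')>s']/\beta.$$
> Update simultaneously:
>
> 1. $\theta\leftarrow\Pi_\Theta\big(\theta-2\nu\lambda_k[w(u-a-1-\gamma)\nabla f_\theta(x)+w'(v-b+1+\gamma)\nabla f_\theta(x')]\big)$.
> 2. $a\leftarrow a+2\lambda_kw(u-a)$ and $b\leftarrow b+2\lambda_kw'(v-b)$.
> 3. $s\leftarrow s+\eta\lambda_k(w-1)$ and $s'\leftarrow s'+\eta'\lambda_k(w'-1)$.
> 4. $\gamma\leftarrow\gamma+2\lambda_k(w'v-wu-\gamma)$.
>
> Clip $\gamma$ to the interval $\Omega_\gamma$ of the new $(a,b)$.

**Step 1: Controlling the selection error.** Call weights $w\in[0,1/\alpha]$ and $w'\in[0,1/\beta]$ *active* if each is maximal where its loss exceeds its threshold and zero where the loss is below it. Let $\partial G(z)$ be the set of gradients of
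$$G_{w,w'}=s+\mathbb E_+[w(\ell_+-s)]+s'+\mathbb E_-[w'(\ell_--s')]-\gamma^2$$
with active weights held fixed.

**Lemma 1.** *Let $z$ be feasible and $g\in\partial G(z)$. Put $d=\gamma-\gamma^\star$, $\zeta=g_\gamma+2d$ and $S=|g_s|+|g_{s'}|$. Then*
$$|\zeta|\le2S,\qquad|g_a-2(a-a^\star)|\le2S,\qquad|g_b-2(b-b^\star)|\le2S.\tag{5}$$

No density or curvature appears in (5). The gradient of a threshold already measures the mass that it selects incorrectly.

**Step 2: A Lyapunov function.** Reversing the last sign in (4) suggests $V=G+2d^2$. For intuition, freeze $\theta,a,b$ and ignore clipping. The mean dynamics then give
$$\dot V=-\eta g_s^2-\eta'g_{s'}^2+\zeta^2-4d^2 .$$
By (5) and Cauchy–Schwarz, this is nonpositive when
$$\boxed{\ \frac1\eta+\frac1{\eta'}\le\frac14\ }\qquad(\text{for OPAUC: }\eta'\ge4).\tag{6}$$

**Step 3: Convergence.** Write $\mathcal R(\theta)=\mathcal R(f_\theta)$. Call $\theta$ *stationary* if $\mathcal R(\theta')\ge\mathcal R(\theta)-o(\|\theta'-\theta\|)$ for $\theta'\in\Theta$.

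**Assumption 1.** The set $\Theta$ is compact and convex. On $\Theta$ we have $f_\theta(x)\in[0,1]$ and $\|\nabla f_\theta(x)\|\le L$, and $\nabla f_\theta(x)$ is Lipschitz in $\theta$ uniformly in $x$. The model ratio satisfies $\nu<1/(16L^2)$.

**Assumption 2.** The values of $\mathcal R$ at stationary points form a set with empty interior.

Assumption 2 holds for affine models, since (1) is then convex. It also holds for finite data when $\Theta$ and the model are definable in an o-minimal structure [12], as sigmoid and softplus networks are.

**Theorem 3.** *Suppose Assumptions 1 and 2 and condition (6) hold, with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. From every initialization, almost surely, $\mathcal R(\theta_k)$ converges. Moreover, at every limit point of Algorithm 1, $\theta$ is stationary for $\mathcal R$ and $(a,b,\gamma)=(a^\star,b^\star,\gamma^\star)$.*

The same rule gives a finite-time guarantee for the softplus objective with $\omega=0$. Let $\rho>0$ be a common Lipschitz constant of the gradients $\nabla\mathcal R_{w,w'}$, and let
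$$\hat\theta_k=\arg\min_{\theta\in\Theta}\{\mathcal R(\theta)+\rho\|\theta-\theta_k\|^2\}.$$
The distance $\|\hat\theta_k-\theta_k\|$ is the usual stationarity measure for weakly convex functions [20].

**Theorem 4.** *Suppose Assumption 1 holds and (6) is strict. In Algorithm 1, replace each indicator by $\sigma(\kappa(\text{loss}-\text{threshold}))$ with $\kappa\ge1$, and average the directions over $B$ independent pairs. There are constants $c,C>0$, independent of $\kappa,B,T$ and the sample size, such that $\lambda_k=c/\kappa$ gives*
$$\frac1T\sum_{k<T}\mathbb E\|\hat\theta_k-\theta_k\|^2\le C\Big(\frac\kappa T+\frac1B+\frac1\kappa\Big).$$

Taking $\kappa$ and $B$ of order $\epsilon^{-2}$ gives accuracy $\epsilon$ for the exact risk after $O(\epsilon^{-4})$ iterations and $O(\epsilon^{-6})$ samples. We do not claim that this rate is optimal.

## 5 Sharpness Analysis

When (6) fails, $\gamma$ and the thresholds can oscillate forever. The oscillation correlates $\gamma$ with the selection, and this correlation can push the model in the wrong direction.

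**Theorem 5.** *Suppose (6) fails, and fix $\nu>0$. There are a window, a data set with one point in each class, and an affine model satisfying Assumptions 1 and 2, such that:*

*(a) $\mathcal R$ has a unique stationary point, and its normalized PAUC is 1.*

*(b) For every initialization and every step sequence with $\lambda_k\to0$ and $\sum\lambda_k=\infty$, the iterates of Algorithm 1 have PAUC 0 for all large $k$.*

*For OPAUC, every $\beta$ can be used. For TPAUC with $\eta,\eta'\le4$, every window with $\alpha\ne\beta$ can be used.*

The proof is in Appendix D. Together with Theorem 3, it gives an equivalence.

**Corollary 1.** *Take steps as in Theorem 3. Algorithm 1 almost surely minimizes $\mathcal R$ for all windows, data, initializations and affine models satisfying Assumption 1 if and only if (6) holds. For a common threshold ratio, the critical value is 4 for OPAUC and 8 for TPAUC.*

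**Remark 4.** The usual two-timescale rule makes every minimization variable slower than the maximization variable [1, 13]. Applied to Algorithm 1, it falls under Theorem 5.

## 6 Conclusion

We found the optimal regularization constant for the min-max swap in instance-wise PAUC optimization, and showed that the swapped problem cannot be made unbiased. Descent ascent avoids this bias on all problems precisely when its thresholds obey (6).

The results concern the squared loss and the plain algorithm; momentum variants are not analyzed. For TPAUC ratios near the boundary, the counterexample chooses the window. Necessity for each prescribed two-way window remains open.

## Appendix A: Related Work

**PAUC optimization.** The objective (2) and the exact min-max-min formulation are due to [1], building on [3, 4]. The pairwise TPAUC methods [5, 6, 7] allow general convex monotone losses. With $n_+$ positives and fixed batch sizes, their nonconvex complexity is $O(n_+\epsilon^{-6})$. For compositional problems with $n$ outer terms, [8] obtains $O(n\epsilon^{-5})$.

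**Exchanging a threshold and an adversary.** Zhu and Fukushima [18] showed that one threshold shared by several scenarios computes worst-case CVaR over their mixtures. This idea starts our proof of Theorem 1. Up to sign and an affine term, $\phi$ is the Curie–Weiss free energy. The scalar criterion in Theorem 1(b) is equivalent to the Pinsker refinement of [19]. What is new is the reduction of the swap gap, uniformly over all data, to this scalar problem.

**Step-size ratios.** It is known that the inner player should move faster [15, 16]. The sufficient ratio in [13] and the sharp local ratio in [14] depend on a condition number, which need not be finite for $G$. Our function $V$ has the form of the two-gap potential of [17], with the players' roles exchanged. Lemma 1 replaces the smoothness and Polyak–Łojasiewicz assumptions used there.

## Appendix B: Proofs for Section 3

Write $\mu=1+\omega$, and suppress fixed arguments of $G^{\kappa,\omega}$. All minima are attained, by continuity and coercivity in the thresholds. For $\kappa<\infty$,
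$$r_\kappa(y)=\max_{c\in[0,1]}\{cy+H(c)/\kappa\},\quad\text{attained at }c=\sigma(\kappa y).\tag{7}$$

Fix $f,a,b$ and put $\Phi(\gamma)=\min_{s,s'}G^{\kappa,\omega}$. The minimizing thresholds are unique, so $\Phi$ is differentiable by Danskin's theorem. Hold them at their optimal values for some $\gamma_0$. Then $p=\sigma(\kappa(\ell_+-s))$ and $p'=\sigma(\kappa(\ell_--s'))$ have means $\alpha$ and $\beta$, and direct substitution gives
$$G^{\kappa,\omega}(\gamma_0+\delta)-\Phi(\gamma_0)=\Phi'(\gamma_0)\delta-\mu\delta^2+\frac{\mathbb E_+\Lambda_p(-2\kappa\delta f)}{\kappa\alpha}+\frac{\mathbb E_-\Lambda_{p'}(2\kappa\delta f)}{\kappa\beta}.\tag{8}$$

**Lemma 2.** *Let $f\equiv t$ and $h=(H(\alpha)/\alpha+H(\beta)/\beta)/\kappa$. Then $\mathcal R^{\kappa,\omega}_{\rm in}(f)=1+h$. The gap is positive in each of the following cases:*

- *$\kappa=\infty$ and $t>0$.*
- *$\kappa<\infty$ and $\Psi(2\kappa t\gamma)>\kappa\mu\gamma^2$ for some $\gamma\in[\max\{-t,t-1\},1]$.*

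*Proof.* Here $\Phi(\gamma)=(t-a)^2+(t-b)^2+h-\mu\gamma^2$, and $\gamma=0$ is always feasible. This gives the first claim.

Suppose the gap is zero. Evaluating a minimizer of the swapped problem at $\gamma=0$ forces $a=b=t$, and forces its thresholds to be the unique optimal ones for $\gamma=0$. At that point, (8) gives
$$G^{\kappa,\omega}(\gamma)-h=\Psi(2\kappa t\gamma)/\kappa-\mu\gamma^2.$$
For $\kappa=\infty$ and $\gamma>0$, the left side is instead at least $2t\gamma(1/\beta-1)-\mu\gamma^2$. In both cases some feasible $\gamma$ has value above $h$, a contradiction. ∎

### B.1 Proof of Theorem 1

**(a)** Fix $a,b$, and let $\bar s$ minimize $M(s')=\max_\gamma G^{\kappa,\omega}$. By Danskin's theorem, zero is a convex combination of the $s'$-derivatives at maximizers. So there is a random maximizer $\gamma$, with expectation denoted $\mathbf E$, such that
$$c_\gamma=\sigma(\kappa(\ell_--\bar s)),\qquad U=\mathbb E_-c_\gamma,\qquad\mathbf EU=\beta .$$
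By (7),
$$M(\bar s)=\mathbf E\Big\{\mathbb E_+\ell_++\tfrac1\beta\mathbb E_-[c_\gamma\ell_-+H(c_\gamma)/\kappa]-\mu\gamma^2\Big\}.$$
Put $\bar\gamma=\mathbf E\gamma$ and $\bar c=\mathbf Ec_\gamma$. Since $\mathbb E_-\bar c=\beta$, (7) shows that $\Phi(\bar\gamma)$ is at least the expression in braces at $(\bar\gamma,\bar c)$. Writing $\mathrm{kl}$ for Bernoulli relative entropy and subtracting,
$$M(\bar s)-\max\Phi\le\frac2\beta\mathbb E_-[f\operatorname{Cov}(c_\gamma,\gamma)]-\mu\operatorname{Var}\gamma-\frac{\mathbf E\,\mathbb E_-\mathrm{kl}(c_\gamma\|\bar c)}{\kappa\beta}.$$

For each instance, $c_\gamma$ is nondecreasing in $\gamma$, so the covariance is nonnegative. Since $f\le1$, the first two terms are at most
$$\frac2\beta\operatorname{Cov}(U,\gamma)-\mu\operatorname{Var}\gamma\le\frac{\operatorname{Var}U}{\beta^2\mu}.$$
Joint convexity of $\mathrm{kl}$ gives
$$\mathbf E\,\mathbb E_-\mathrm{kl}(c_\gamma\|\bar c)\ge\mathbf E\,\mathrm{kl}(U\|\beta)=H(\beta)-\mathbf EH(U).$$
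Hence $M(\bar s)-\max\Phi\le(\mathbf E\phi(U)-\phi(\beta))/(\kappa\beta)\le\Gamma$. This holds for each $(a,b)$, so it survives minimization over them.

For equality, let $f=0$ on positives and $f=1$ on negatives. Put $A=(1-b)^2+2$ and $F(u)=(\phi(u)+Ju)/(\kappa\beta)$. Then $\max\Phi=a^2+A+F(\beta)$. Now apply (7) with $c=u$ and maximize over $\gamma$ first. The maximizer $u/(\beta\mu)$ is feasible when $\beta\mu\ge1$, so
$$M(s')=a^2+A+\max_{u\in[0,1]}\{F(u)+(u/\beta-1)(A-s')\}.$$
Minimizing the last term over $s'$ gives the concave envelope of $F$ at $\beta$. The difference is thus $\Gamma$ for every $(a,b)$.

**(b)** The function $\phi$ is symmetric about $\frac12$, and $\phi''(u)=2J-1/(u(1-u))$. It is concave if $J\le2$.

If $J>2$, then on $(0,\frac12]$ the derivative $\phi'$ first decreases from $+\infty$ and then increases to zero. It has a unique zero $u_J<\frac12$. Consequently $\hat\phi=\phi$ outside $(u_J,1-u_J)$, and $\hat\phi=\phi(u_J)>\phi$ inside.

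For $\beta<\frac12$, it follows that $\Gamma>0$ exactly when
$$\phi'(\beta)=\log\tfrac{1-\beta}\beta-J(1-2\beta)<0.$$
This is the condition $\mu<K_\beta\kappa$. Symmetry handles $\beta>\frac12$, and for $\beta=\frac12$ the condition is $J>2$.

**(c)** Sufficiency follows from (a) and (b). Suppose $\mu<K_\beta\kappa$. For $\beta<\frac12$, the value $y=2\log\frac{1-\beta}\beta$ satisfies $4\Psi(y)=K_\beta y^2$. Apply Lemma 2 with $t=1$ and $\gamma=y/(2\kappa)\le1$. For $\beta=\frac12$, use a small $y>0$. ∎

### B.2 Proof of Theorem 2

**(a)** Let $\gamma_0$ maximize $\Phi$, so that $\Phi'(\gamma_0)\delta\le0$ for feasible $\delta$. The function $\Lambda_p$ is convex, nonnegative and zero at the origin. Hence $\Lambda_p(yf)\le\Lambda_p(y)$ for $f\in[0,1]$. Also, $\Lambda_p(y)$ is concave in $p$. By Jensen's inequality, the right side of (8) is at most
$$\Psi(2\kappa\delta)/\kappa-\mu\delta^2\le(K_{\alpha,\beta}\kappa-\mu)\delta^2\le0 .$$
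Thus $\gamma_0$ and its thresholds form a saddle point, for every $(a,b)$.

**(b)** Choose $y\ne0$ and $t\in(0,1)$ with $4t^2\Psi(y)>K'y^2$. For large $\kappa$, Lemma 2 applies with $\gamma=y/(2\kappa t)$. ∎

### B.3 Proof of Proposition 1

Let $f_{u,v}$ give the positive point score $u$ and the negative point score $v$. For $f_{0,0}$, the variable $\gamma$ enters only through $-\mu\gamma^2$, so $\mathcal R^{\kappa,\omega}_{\rm out}(f_{0,0})=1+h$. By Lemma 2, $\mathcal R^{\infty,\omega}_{\rm out}(f_{1/2,1/2})>1$ for every $\omega$. Both scorers have $\mathcal R=1$.

Part (b) follows by continuity, with $f_1=f_{1/2+\epsilon,1/2}$ and $f_0=f_{0,\epsilon}$.

For (a), convergence at $f_{0,0}$ forces $\kappa_j\to\infty$. Since $0\le r_\kappa-r_\infty\le(\log2)/\kappa$, we may assume $\kappa_j=\infty$. The swapped risk is nonincreasing in $\omega$, so convergence at $f_{1/2,1/2}$ forces $\omega_j\to\infty$. Choosing $(a,b,s,s')=(1,0,-2,0)$ now gives
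$$\mathcal R^{\infty,\omega_j}_{\rm out}(f_{1,0})\le-1+\max_\gamma\{2|\gamma|/\alpha-(1+\omega_j)\gamma^2\}\to-1,$$
whereas $\mathcal R(f_{1,0})=0$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 1

Since $\ell_+$ is strictly decreasing in the score, an active $w$ is a cutoff rule in $f$. Averaging it over tied instances does not change $g_s$, $g_a$ or $g_\gamma$. After this averaging, $w-w^\star$ has constant sign. Therefore
$$\mathbb E_+|w-w^\star|=|\mathbb E_+w-1|=|g_s|,$$
and likewise $\mathbb E_-|w'-w'^\star|=|g_{s'}|$. Now use $|f|,|a-f|\le1$ in
$$\zeta=2\mathbb E_-[(w'-w'^\star)f]-2\mathbb E_+[(w-w^\star)f],\qquad g_a-2(a-a^\star)=2\mathbb E_+[(w-w^\star)(a-f)].$$
The bound for $g_b$ is identical. ∎

The next lemma handles the moving constraint on $\gamma$.

**Lemma 3.** *Let real numbers satisfy $|\zeta|\le2S$ and $\dot\gamma=\zeta-2d-n$. Suppose that*

- *if $n>0$, then $\dot\gamma\ge0$ and $d\ge-S$;*
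- *if $n<0$, then $\dot\gamma\le-q$ and $2d\le q+2S$.*

*Then $(\zeta+2d)\dot\gamma\le\frac12q^2+4S^2-d^2$.*

*Proof.* If $(\zeta+2d)n\ge0$, the left side is at most $\zeta^2-4d^2$.

If $n>0>\zeta+2d$, the left side is nonpositive and $|d|\le S$.

If $n<0<\zeta+2d$, then $-S<d\le q/2+S$. For $q\ge0$, the left side is nonpositive and $d^2\le q^2/2+2S^2$. For $q<0$, we have $|d|\le S$, and the left side is at most $(4S-|q|)|q|\le q^2/2+3S^2$. ∎

### C.2 Proof of Theorem 3

We use the following special case of [11, Theorem 3.2].

> Let $z_{k+1}=z_k+\lambda_k(y_k+\xi_k)$ remain in a compact set, with $y_k$ bounded, $\sum\lambda_k=\infty$, $\sum\lambda_k^2<\infty$, and $\sum\lambda_k\xi_k$ convergent. Let $\mathcal H$ be a convex-valued map such that $\operatorname{dist}(y_{k_j},\mathcal H(\bar z))\to0$ whenever $z_{k_j}\to\bar z$. Let $V$ be continuous, with $V(\mathcal H^{-1}(0))$ having empty interior. Suppose $V$ is nonincreasing and nonconstant along every solution of $\dot z\in\mathcal H(z)$ on $[0,\infty)$ with $0\notin\mathcal H(z(0))$. Then $V(z_k)$ converges, and all limit points lie in $\mathcal H^{-1}(0)$.

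**Step 1: Mean dynamics.** The updates of $a,b$ are convex combinations, so these variables stay in $[0,1]$. A threshold outside the bounded range of its loss moves toward that range. Hence the iterates are bounded.

Let $\mathcal H(z)$ consist of the vectors
$$(-\nu g_\theta-n_\theta,\ -g_a,\ -g_b,\ g_\gamma-n,\ -\eta g_s,\ -\eta'g_{s'}),$$
where $g\in\partial G(z)$, and $n_\theta,n$ are outward normals to $\Theta$ and $\Omega_\gamma$ with norms at most a large fixed constant.

We have $G=\max G_{w,w'}$ over all weights in $[0,1/\alpha]$ and $[0,1/\beta]$, and the maximizers are the active weights. By weak compactness of the weights, $\partial G$ has a closed graph and convex values. The same holds for the normal terms.

Take $\xi_k$ to be the sampling noise. It is a bounded martingale difference, so $\sum\lambda_k\xi_k$ converges almost surely. Include in $y_k$ the projection residuals divided by $\lambda_k$. These are given by normals at $z_{k+1}$, and they are bounded because the gradients are bounded and $\Omega_\gamma$ moves by $O(\lambda_k)$. Since $z_{k+1}-z_k\to0$, the condition on $y_k$ holds.

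**Step 2: Descent.** Take a solution, and a time at which it, $G$ and $\gamma^\star$ are differentiable. Almost every time qualifies. For active weights, $G-G_{w,w'}$ is minimal at that time, so $\dot G=\langle g,\dot z\rangle$. Similarly, $\langle n_\theta,\dot\theta\rangle=0$. For $V=G+2d^2$, this gives
$$\dot V=-\frac{\|\dot\theta\|^2}\nu-g_a^2-g_b^2-\eta g_s^2-\eta'g_{s'}^2+(\zeta+2d)\dot\gamma-4d\dot\gamma^\star.\tag{9}$$

We check the hypotheses of Lemma 3. An active constraint has zero time derivative.

- If $n>0$, then $\gamma=1$, so $\dot\gamma=0$ and $d\ge0$.
- If $n<0$ and $\gamma=b-1$, then $\dot\gamma=-g_b$ and $d\le b-b^\star$. Take $q=g_b$ and use (5).
- If $n<0$ and the constraint $\gamma\ge-a$ is active, then $\dot\gamma=g_a$ and $d\le a^\star-a$. Take $q=-g_a$ and use (5).

Take $q=0$ when $n\ge0$. The function $\gamma^\star=\max_{\mathcal W}\{\mathbb E_-[w'f]-\mathbb E_+[wf]\}$ is $2L$-Lipschitz in $\theta$. Therefore
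$$\dot V\le-\Big(\frac{\|\dot\theta\|^2}{\nu}-8L|d|\|\dot\theta\|+d^2\Big)-\frac{g_a^2+g_b^2}2-\big(\eta g_s^2+\eta'g_{s'}^2-4S^2\big).\tag{10}$$
The first bracket is positive definite because $\nu<1/(16L^2)$. The last is nonnegative by (6). Thus $V$ is nonincreasing.

If $V$ is constant, then $\dot\theta=0$ and $d=0$ almost everywhere, so $\gamma$ is constant. Equation (9) then forces $g_a=g_b=g_s=g_{s'}=0$. The solution is constant, and $0\in\mathcal H(z(0))$. This argument includes equality in (6).

**Step 3: Equilibria.** Let $0\in\mathcal H(z)$. Then $S=g_a=g_b=0$, so (5) gives $a=a^\star$, $b=b^\star$ and $n=-2d$. Since $\gamma^\star$ is feasible for $(a^\star,b^\star)$, normality gives $2d^2=n(\gamma^\star-\gamma)\le0$. Hence $d=0$.

The active weights have mean one and attain the maximum in (1). By (3), $V=\mathcal R-1$ and $g_\theta=\nabla\mathcal R_{w,w'}(\theta)$. The vector $-g_\theta$ is normal to $\Theta$, and $\mathcal R\ge\mathcal R_{w,w'}$ with equality at $\theta$. So $\theta$ is stationary. Assumption 2 supplies the remaining hypothesis of the cited theorem, and all claims follow. ∎

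### C.3 Proof of Theorem 4

Constants $C$ may change from line to line. Fix $k$. Let $g$ now denote the mini-batch gradient, and put $\xi=\|g-\nabla G^{\kappa,0}(z_k)\|$, so that $\mathbb E\xi^2\le C/B$. Dots denote one-step increments divided by $\lambda=c/\kappa$, where $c\le1$.

**Step 1: Selection error.** Let $w,w'$ be the current sigmoid weights. Let $(\bar w,\bar w')\in\mathcal W$ be the sigmoid weights at the optimal thresholds. The difference $w-\bar w$ has constant sign, so $\mathbb E_+|w-\bar w|\le|g_s|+\xi$.

Let $\tau$ be the score cutoff of $w^\star$. The loss $\ell_+$ is a monic decreasing parabola on $[0,1]$, so $|\ell_+(f)-\ell_+(\tau)|\ge(f-\tau)^2$. Using the equal means of the weights, then (7) and $r_\kappa\ge r_\infty$, we get
$$\mathbb E_+\big[|w^\star-\bar w|(f-\tau)^2\big]\le\mathbb E_+[(w^\star-\bar w)\ell_+]\le\frac{\log2}{\kappa\alpha}.\tag{11}$$
By Cauchy–Schwarz, $|\mathbb E_+[\bar wf]-a^\star|\le C\kappa^{-1/2}$. The same argument applies to the negatives.

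Next, smooth $\gamma^\star$ as in [21]:
$$\gamma^\sharp(\theta)=\max_{\mathcal W}\big\{\mathbb E_-[w'f]-\mathbb E_+[wf]-(\mathbb E_+w^2+\mathbb E_-w'^2)/\kappa\big\}.$$
This function is $2L$-Lipschitz, $C\kappa$-smooth, and within $C/\kappa$ of $\gamma^\star$. Hence (5) holds with
$$d=\gamma-\gamma^\sharp,\qquad S=|g_s|+|g_{s'}|+C(\xi+\kappa^{-1/2}).$$

**Step 2: Descent.** Define $n$ by $\dot\gamma=g_\gamma-n$. If $n>0$, then $\gamma_{k+1}=1$, so $\dot\gamma\ge0$ and $d\ge-C/\kappa$. If $n<0$ and $\gamma_{k+1}=b_{k+1}-1$, then $\dot\gamma\le-g_b$ and $d\le b-b^\star+C/\kappa$. The endpoint $-a$ is treated in the same way. So Lemma 3 applies, after enlarging the constant in $S$.

Put $D^2=\|\dot\theta\|^2+d^2+g_a^2+g_b^2+g_s^2+g_{s'}^2$ and $\varepsilon=D+\xi+\kappa^{-1/2}$. Since $|\dot\gamma|\le|g_\gamma|+|g_a|+|g_b|$, we have $\|\dot z\|\le C\varepsilon$.

The function $V=G^{\kappa,0}+2d^2$ is $C\kappa$-smooth, and projection gives $\langle g_\theta,\dot\theta\rangle\le-\|\dot\theta\|^2/\nu$. Thus $(V_{k+1}-V_k)/\lambda$ is at most the right side of (10) plus $\xi\|\dot z\|+Cc\|\dot z\|^2$. Condition (6) is strict, so for small $c$ Young's inequality gives
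$$V_{k+1}-V_k\le-c_1\lambda D^2+C\lambda(\xi^2+1/\kappa)$$
with $c_1>0$. Since $V$ is bounded below, summing shows that the average of $\mathbb E\varepsilon^2$ is at most $C(\kappa/T+1/B+1/\kappa)$.

**Step 3: The exact risk.** The three squared terms in (3) are $O(\varepsilon^2)$ for both the barred and the starred weights. By (3), its $\theta$-derivative, and Step 1,
$$\mathcal R(\theta_k)-\mathcal R_{\bar w,\bar w'}(\theta_k)\le C\varepsilon^2,\qquad\|\nabla\mathcal R_{\bar w,\bar w'}(\theta_k)-g_\theta\|\le C\varepsilon.$$
For $\theta\in\Theta$, projection gives $\langle g_\theta+\dot\theta/\nu,\theta-\theta_{k+1}\rangle\ge0$, and $\|\theta_{k+1}-\theta_k\|\le C/\kappa$. Since $\mathcal R\ge\mathcal R_{\bar w,\bar w'}$,
$$\mathcal R(\theta)\ge\mathcal R(\theta_k)-C\varepsilon^2-C\varepsilon\|\theta-\theta_k\|-\tfrac\rho2\|\theta-\theta_k\|^2 .$$
On the other hand, $\mathcal R(\hat\theta_k)+\rho\|\hat\theta_k-\theta_k\|^2\le\mathcal R(\theta_k)$. Together these give $\|\hat\theta_k-\theta_k\|\le C\varepsilon$. ∎

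## Appendix D: Proof of Theorem 5

Put $e=w-1$, $e'=w'-1$ and $m=e'-e$. Call a step *mixed* if $ee'<0$. For OPAUC, $e=0$ and every step is called mixed. At a mixed step, $|m|=|e|+|e'|$ and $m$ has the sign of $e'$.

**Step 1: Construction.** We choose a window with $\alpha\ne\beta$ such that every mixed step satisfies
$$4|m|>\max\{\eta|e|,\eta'|e'|\}.\tag{12}$$
This holds automatically for OPAUC with $\eta'<4$, and for TPAUC with $\eta,\eta'\le4$. In general, take $\alpha=\eta/(\eta+\eta')$ and $\beta=1-\alpha$. Both mixed states then satisfy
$$\eta|e|=\eta'|e'|=\frac{\eta\eta'}{\eta+\eta'}|m|<4|m|.$$
If $\alpha=\beta$, perturb $\alpha$ slightly.

Choose $t\in(\frac12,1)$ and $\Delta>0$ so that $4t^2|m|$ exceeds the right side of (12) by at least $2\Delta$ in both mixed states. On $\Theta=[-1,1]$, define
$$f_\theta(x')=t+\epsilon\theta,\qquad f_\theta(x)=t+\epsilon\theta+\epsilon^2\theta .$$
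For small $\epsilon$, Assumptions 1 and 2 hold with $L=2\epsilon$. The risk is $(1-\epsilon^2\theta)^2$, whose only stationary point is $\theta=1$. This proves (a).

From now on, constants do not depend on $\epsilon$, the initialization or the steps. All statements concern small $\epsilon$ and sufficiently late iterations. For an interval $I$ of iterations, write $|I|=\sum_{k\in I}\lambda_k$.

The losses lie in $[-4,5]$, so eventually $|s|,|s'|\le6$. Bounded thresholds imply $\sum\lambda_kw_k=\sum\lambda_kw_k'=\infty$. The updates of $a,b$ then give $|a-t|,|b-t|\le3\epsilon$ eventually. Hence
$$\theta_{k+1}=\Pi_\Theta\big(\theta_k-2\nu\epsilon\lambda_k[(1+\gamma_k)m_k+O(\epsilon)]\big),\tag{13}$$
$$\gamma_{k+1}=\Pi_{\Omega_\gamma}\big(\gamma_k+2\lambda_k[tm_k-\gamma_k+O(\epsilon)]\big).\tag{14}$$

**Step 2: The oscillation persists.** Let $\delta=\min\{(1-t)/2,\Delta/4\}$, $y=\ell_+(x)-s$ and $y'=\ell_-(x')-s'$. If $|\gamma_k|\le\delta$, clipping is inactive. The scores and $a,b$ move by $O(\epsilon\lambda_k)$, so
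$$y_{k+1}-y_k=\lambda_k[-4t^2m_k-\eta e_k+4t\gamma_k+O(\epsilon)],$$
$$y'_{k+1}-y'_k=\lambda_k[4t^2m_k-\eta'e'_k-4t\gamma_k+O(\epsilon)].$$
At a mixed step, these increments have the signs of $e_k$ and $e_k'$, respectively. Since $e>0$ exactly when $y>0$, and likewise for $e'$, the next step has the same mixed state.

An interval on which $|\gamma_k|\le\delta$ therefore consists of unmixed steps followed by identical mixed steps. During the unmixed steps, $\alpha w=\beta w'$, so $\alpha s/\eta-\beta s'/\eta'$ changes by $\lambda_k(\beta-\alpha)$ at each step. During the mixed steps, $s'$ changes by $\lambda_k\eta'e'$ with $e'\ne0$ fixed. The thresholds are bounded, so every such interval has $|I|$ bounded by a constant.

Thus $|\gamma_k|$ exceeds $\delta$ at bounded time intervals. Also $|\gamma_{k+1}-\gamma_k|=O(\lambda_k)$, so each time it then stays above $\delta/2$ for a fixed positive duration. There are therefore constants $c_0,C>0$ such that every late interval satisfies
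$$\sum_{k\in I}\lambda_k\gamma_k^2\ge c_0|I|-C.\tag{15}$$

**Step 3: The oscillation moves the model.** Since $0\in\Omega_\gamma$, clipping does not increase $|\gamma|$. Square (14), use $\lambda_k\le\epsilon$, and sum:
$$t\sum_{k\in I}\lambda_k\gamma_km_k\ge\sum_{k\in I}\lambda_k\gamma_k^2-\tfrac14-O(\epsilon)|I|.$$
The sum $\sum_I\lambda_km_k$ is the increment of $s'/\eta'-s/\eta$, so it is bounded. Combining these facts with (15), the unprojected increments in (13) sum over $I$ to at most
$$\nu\epsilon\,(C'-c_0|I|).$$

Projection at $+1$ only lowers $\theta$, so $\theta_k$ must reach $-1$ at some late iteration. Applying the same bound from the most recent visit to $-1$ gives
$$\limsup_k\theta_k\le-1+C'\nu\epsilon<0 .$$
Therefore $f_{\theta_k}(x)-f_{\theta_k}(x')=\epsilon^2\theta_k<0$ for all large $k$, and the PAUC is 0. ∎
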